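\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K_\alpha}
\newcommand{\J}{\mathcal J_\alpha}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\oy}{\overline y}

\begin{document}
\title{Effective Resistances Determine the Order of the Largest Fluctuation in Undirected Consensus Networks with $\alpha$-Stable Noise, $1<\alpha<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the steady-state probability that some agent of a consensus network deviates from the average by more than $r$. The coupling graph is any connected undirected weighted graph, and the agents receive independent centered $\alpha$-stable noise of equal scale, with $1<\alpha<2$. For every $r>0$ the probability is comparable to $\min\{1,\K r^{-\alpha}\}$, where $\K=\sum_{j,k}k^{-\alpha}R_j(k)$ and $R_j(k)$ is the effective resistance from node $j$ to its $k$th nearest node. The constants depend only on $\alpha$. The formula fails at both $\alpha=1$ and $\alpha=2$. When the scale of every single agent is negligible against $\K^{1/\alpha}$, the normalized largest deviation converges to a Fr\'echet law. Minimizing one convex function of the coupling weights gives a design within a constant factor of the best risk at all thresholds, whereas the $\mathcal H_2$-optimal design can lose a factor of order $n^{(\alpha-1)/2}$ on $n$ agents. We also show that the $\mathcal H_2$ norm determines, up to constants, the fluctuations in the $\alpha/(\alpha-1)$-norm.
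\end{abstract}

\begin{IEEEkeywords}
Consensus, heavy-tailed noise, systemic risk, effective resistance, extreme values.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} vehicle formation or a network of synchronized clocks fails as soon as one member strays too far from the others. Its designer therefore needs to know how the probability of this event depends on the coupling graph.

For white noise, the subject rests on an electrical analogy. The total variance of a consensus network, its squared $\mathcal H_2$ norm, is proportional to the sum of the effective resistances \cite{bamieh,siami}. The steady state is a Gaussian free field, whose expected maximum is comparable to Talagrand's majorizing measure functional for the square root of the resistance metric \cite{dlp}.

Somarakis and Motee \cite{sm} introduced consensus networks with $\alpha$-stable inputs in order to model shocks. They proposed the cumulative scale $\Sigma_\alpha=\sum_i\sigma_i^\alpha$ as a performance measure, where $\sigma_i$ is the scale of the $i$th output. They bounded it from above and observed numerically that optimal designs change with $\alpha$. In this paper we show that their model has an electrical theory of its own, and that this theory describes the largest deviation.

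\subsection{Shortcomings of Marginal Measures}
The cumulative scale depends only on the marginal laws of the outputs. A union bound shows that some agent deviates by more than $r$ with probability at most a constant times $\Sigma_\alpha r^{-\alpha}$. However, one shock displaces many agents, and the union bound counts it once for each of them. On the two-dimensional torus the resulting error is polynomial in the number of agents (Example \ref{ex:torus}).

For a fixed stable vector, the tail of the maximum as $r\to\infty$ is classical: it is the tail of the largest single shock \cite[Sec.~4.4]{st}. This does not say how large $r$ must be, and in high dimension the largest shock need not predict the typical maximum. For instance, take independent standard symmetric stable variables $\theta_1,\dots,\theta_N$. The maximum of the $2^N$ sums $\sum_a\pm\theta_a$ is of order $N$, while the largest shock is of order $N^{1/\alpha}$. A dimension-free result must use the structure of consensus dynamics.

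\subsection{Related Literature \& Contributions}
The risk of joint events in Gaussian consensus networks is bounded through the individual risks in \cite{sgm}. For suprema of stable processes, Marcus and Pisier \cite{mp} settled the strongly stationary case, and Talagrand \cite{tal} proved a general lower bound. The decomposition theorem of Bednorz and Martynek \cite{bm} describes suprema of symmetric infinitely divisible processes through an optimal splitting into a chaining part and a part without cancellation. It does not evaluate these parts for a given network. Fr\'echet limits are known for stable moving averages and other stationary stable sequences \cite{rootzen,sam}, and extremes of the heat equation on $\mathbb R^d$ with L\'evy noise are analyzed in \cite{ck}. These results use translation invariance. We know of no earlier two-sided estimate that is uniform over weighted graphs.

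For connected undirected graphs and independent centered inputs of equal scale with $1<\alpha<2$, we prove the following.
\begin{enumerate}
\item At every threshold, the risk of a large deviation is given up to constants by a rank-weighted sum of effective resistances. This sum is comparable to a convex function of the weights (Theorem \ref{thm:main} and Corollary \ref{cor:design}).
\item If the scale of each agent is negligible against the size of the maximum, the maximum has a Fr\'echet limit with an explicit normalization (Theorem \ref{thm:frechet}).
\item Fluctuations in the $q$-norm, $2\le q<\infty$, are determined up to constants by the diagonal of the heat kernel. For $q=\alpha/(\alpha-1)$ the answer is the squared $\mathcal H_2$ norm (Theorem \ref{thm:q}).
\end{enumerate}

The upper bound comes from eliminating the nodes in random batches and writing the output as an average of processes indexed by trees. Random elimination is used for Laplacian solvers in \cite{ks}. The passage from a type 2 inequality to stable tails is standard \cite{lt}, and our tree estimate is a relative of the type 2 property of the summation operator \cite{px}. The lower bound combines Foster's identity with truncation along level sets, a method familiar from Sobolev inequalities \cite{bcls}.

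\section{Preliminaries}
Throughout, $1<\alpha<2$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\alpha$, and $A\asymp B$ if also $B\lesssim A$. Vectors in $\mathbb R^n$ are viewed as functions on $\V=\{1,\dots,n\}$, with $n\ge2$. The coordinate vectors are $e_j$, and $M_n=I-\frac1n\mathbf 1\mathbf 1^T$.

\smallskip
\noindent\textit{Stable Processes.} A L\'evy process with $z_t\sim S_\alpha(t^{1/\alpha},\beta,0)$ has mean zero and is the compensated sum of its jumps. For every skewness $\beta$, jumps of modulus larger than $r$ arrive at rate $\kappa r^{-\alpha}$, where $\kappa=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2$ \cite{st}. We also use two facts about random sums \cite[Ch.~3--4]{lt}.

\begin{proposition}\label{prop:gauss}
1. If $X,Y$ are centered Gaussian vectors with $\E|X_u-X_v|^2\le\E|Y_u-Y_v|^2$ for all $u,v$, then $\E\max_uX_u\le\E\max_uY_u$.

2. Let $\epsilon_a$ be independent uniform signs and $\omega_a$ independent standard Gaussians. For finitely many vectors $g_a$ of a normed space, $(\E\|\sum\epsilon_ag_a\|^2)^{1/2}\le C\,\E\|\sum\omega_ag_a\|$, with $C$ absolute.
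\end{proposition}

\noindent\textit{Algebraic Graph Theory.}
\begin{assumption}\label{as:graph}
The coupling graph is undirected and connected, with nonnegative weights.
\end{assumption}
Its Laplacian $L=[l_{ij}]$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and energy $\D(g)=g^TLg$. The response to a unit impulse at $j$ is $f_j(t)=e^{-Lt}M_ne_j$, with entries $f_{ij}(t)=f_{ji}(t)$. It satisfies
\begin{equation}\label{eq:f}
\|f_j(t)\|_1\le2,\qquad f_i(t)^Tf_j(t)=f_{ij}(2t).
\end{equation}
The effective resistance is $R(i,j)=(e_i-e_j)^TL^\dagger(e_i-e_j)$, and $B(j,r)=\{i:R(i,j)\le r\}$.

Consider the random walk with generator $-L$ and a nonempty set $S\subseteq\V$. Let $h_S(u,v)$ be the probability that the walk from $u$ first enters $S$ at $v$. Let $G_S$ be the inverse of the principal submatrix of $L$ on $\V\setminus S$, extended by zeros. For $u\notin S$ put
\[
\rho_S(u)=G_S(u,u),\qquad \tau_S(u)=\sum_vG_S(u,v),\qquad \nu_{S,u}=e_u-h_S(u,\cdot).
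\]
The next facts are standard \cite{lp,db}. The third is Foster's identity for the Kron reduction onto $S$.

\begin{proposition}\label{prop:elec}
1. $R$ is a metric, it does not increase when weights increase, and $|g(i)-g(j)|^2\le R(i,j)\D(g)$.

2. For $u\notin S$, we have $\rho_S(u)\le\min_{v\in S}R(u,v)$, $LG_Se_u=\nu_{S,u}$, and
\[
G_S(v,u)=\rho_S(u)\,\PP(\text{the walk from $v$ visits $u$ before $S$}).
\]

3. If $|S|\ge2$, there are $c_{ab}=c_{ba}\ge0$, indexed by distinct $a,b\in S$, such that
\[
\D(h_S(\cdot,a))=\sum_{b\ne a}c_{ab},\qquad \sum_a\sum_{b\ne a}c_{ab}R(a,b)=2(|S|-1).
\]
\end{proposition}

Stein's analyticity theorem for symmetric Markov semigroups \cite[Ch.~III]{stein} and Cauchy's formula give the following bound.

\begin{proposition}\label{prop:stein}
For $1<\gamma<\infty$ there is $C_\gamma$, independent of the graph, such that $\|Le^{-Lt}g\|_\gamma\le C_\gamma t^{-1}\|g\|_\gamma$ for all $g$ and $t>0$.
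\end{proposition}

\section{Problem Statement}
We study the model of \cite{sm},
\begin{equation}\label{eq:model}
dx_t=-Lx_t\,dt+dz_t,\qquad y_t=M_nx_t .
\end{equation}
\begin{assumption}\label{as:noise}
The coordinates of $z$ are independent L\'evy processes with $z^{(j)}_t\sim S_\alpha(t^{1/\alpha},\beta_j,0)$, where $1<\alpha<2$ and the $\beta_j\in[-1,1]$ are arbitrary.
\end{assumption}
As $t\to\infty$, the output converges in law to
\[
\oy=\sum_j\int_0^\infty f_j(t)\,dz^{(j)}_t,
\]
whose $i$th coordinate has scale $\sigma_i$ given by $\sigma_i^\alpha=\int_0^\infty\|f_i(t)\|_\alpha^\alpha dt$. The problem is to estimate $\PP(\|\oy\|_\infty>r)$ from both sides, uniformly in $r$ and in the graph. This also covers the largest disagreement between two agents, which lies between $\|\oy\|_\infty$ and $2\|\oy\|_\infty$.

\section{Output Signal Statistics}
A jump of size $z$ at node $j$, received $t$ time units ago, contributes the vector $zf_j(t)$ to the output. We call this vector a \emph{shock}. The shocks form a Poisson process on $\mathbf 1^\perp$, whose intensity we denote by $\Pi$. Let $y_A$ be the compensated sum of the shocks in a Borel set $A$, so that $\oy=y_A+y_{A^c}$. For a norm on $\mathbf 1^\perp$ put
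\[
\Theta=\sum_j\int_0^\infty\|f_j(t)\|^\alpha dt .
\]
We write $\Theta_q$ and $\Theta_*$ when the norm is $\|\cdot\|_q$ or $\|\cdot\|_*$. Integration over the jump size gives
\begin{equation}\label{eq:Pi}
\Pi(\|g\|>r)=\kappa\Theta r^{-\alpha},\qquad
\int_{\|g\|>r}\|g\|\,d\Pi\asymp\Theta r^{1-\alpha},\qquad
\int_{\|g\|\le r}\|g\|^2d\Pi\asymp\Theta r^{2-\alpha}.
\end{equation}

\begin{proposition}\label{prop:tail}
Suppose that two norms on $\mathbf 1^\perp$ satisfy $\E\|\sum\epsilon_ag_a\|^2\le K^2\sum\|g_a\|_*^2$ for all finite families $(g_a)$. Then
\begin{equation}\label{eq:second}
\E\|y_A\|^2\le2K^2\int_A\|g\|_*^2\,d\Pi ,
\end{equation}
and for all $r>0$,
\[
\min\{1,\Theta r^{-\alpha}\}\lesssim\PP(\|\oy\|>r)\lesssim K^\alpha\Theta_*r^{-\alpha}.
\]
\end{proposition}
\begin{proof}
Rescale $\|\cdot\|_*$ so that $K=1$. Then $\|\cdot\|\le\|\cdot\|_*$. Let primes denote independent copies. If $\Pi(A)<\infty$, then $y_A-y_A'$ is a sum, with independent signs, over a Poisson process of intensity $2\Pi|_A$. Jensen's inequality and the hypothesis give \eqref{eq:second}. General $A$ follow by truncation and Fatou's lemma.

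For the upper bound take $A=\{\|g\|_*\le r\}$. We may assume that $\Theta_*r^{-\alpha}$ is below a small constant, so that $\|\int_{A^c}g\,d\Pi\|\le r/2$ by \eqref{eq:Pi}. Then
\[
\PP(\|\oy\|>r)\le\Pi(A^c)+4r^{-2}\E\|y_A\|^2\lesssim\Theta_*r^{-\alpha}.
\]
For the lower bound, reverse the sign of the largest shock $g$ in $\oy-\oy'$. This preserves the law and changes the sum by $2g$, so one of the two sums has norm at least $\|g\|$. Hence
\[
2\PP(\|\oy\|>r)\ge\PP(\|\oy-\oy'\|>2r)\ge\tfrac12\big(1-e^{-2\kappa\Theta(2r)^{-\alpha}}\big).\qedhere
\]
\end{proof}

If both norms are $\|\cdot\|_\infty$, the constant $K$ grows with $n$. We will construct a norm $\|\cdot\|_*$, adapted to the graph, for which $K$ is absolute and $\Theta_*\asymp\Theta_\infty$.

\section{Measures of the Largest Deviation}
\begin{defn}
Let $R_j(1)\le\dots\le R_j(n-1)$ be the numbers $R(j,i)$, $i\ne j$, in increasing order. The \emph{ranked resistance} of the network is
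\[
\K=\sum_{j=1}^n\sum_{k=1}^{n-1}\frac{R_j(k)}{k^\alpha}.
\]
Its \emph{resolvent measure} is
\[
\J=\sum_{j=1}^n\int_0^\infty\varphi_j(T)^\alpha\,dT,\qquad \varphi_j(T)=e_j^TM_n(I+TL)^{-1}M_ne_j .
\]
\end{defn}
The ranked resistance is computed by one pseudo-inversion and $n$ sorts, and adding a link never increases it. The resolvent measure is better suited to optimization.

\begin{proposition}\label{prop:J}
$\J$ is a convex function of the coupling weights, and $\J\lesssim\Theta_\infty$.
\end{proposition}
\begin{proof}
Matrix inversion is convex on positive definite matrices. Thus $\varphi_j(T)$ is convex and nonnegative, and so is its $\alpha$th power. Moreover, $\varphi_j(T)=\int_0^\infty e^{-s}f_{jj}(sT)\,ds$. Minkowski's inequality gives $\|\varphi_j\|_{L^\alpha}\le\Gamma(1-1/\alpha)\|f_{jj}\|_{L^\alpha}$, and $0\le f_{jj}(t)\le\|f_j(t)\|_\infty$.
\end{proof}

\section{Resistance Based Bounds}

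\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:graph} and \ref{as:noise}, for every $r>0$,
\begin{equation}\label{eq:main}
\PP(\|\oy\|_\infty>r)\asymp\min\{1,\K r^{-\alpha}\}.
\end{equation}
Moreover,
\[
(\E\|\oy\|_\infty)^\alpha\asymp\K\asymp\J\asymp\Theta_\infty .
\]
All constants depend only on $\alpha$.
\end{theorem}
\begin{proof}
A \emph{hierarchy} is a sequence $\V=S_0\supseteq S_1\supseteq\cdots$ that is eventually equal to $\{o\}$, for a node $o$ called the root. Its $k$th level is $W_k=S_k\setminus S_{k+1}$. For $u\in W_k$ put
\[
\Delta_ug=\nu_{S_{k+1},u}^Tg=g(u)-\sum_{v\in S_{k+1}}h_{S_{k+1}}(u,v)g(v).
\]
This is the error at $u$ when $g$ is interpolated harmonically from $S_{k+1}$. With $\gamma=(1+\alpha)/2$, define
\begin{gather*}
\xi_k(g)=\Big(\sum_{u\in W_k}|\Delta_ug|^2\Big)^{1/2},\qquad \|g\|_*=\sum_k\xi_k(g),\\
b(g)=\Big(\sum_k\big[2^{k(2-\alpha)}\xi_k(g)^2+2^{k(\gamma-\alpha)}\xi_k(g)^\gamma\big]\Big)^{1/\alpha}.
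\end{gather*}
The proof rests on three claims, which are proved in the Appendix.

\begin{claim}\label{cl:type}
For every hierarchy and finitely many $g_a\in\mathbf 1^\perp$, we have $\E\|\sum\epsilon_ag_a\|_\infty^2\le C\sum\|g_a\|_*^2$, with $C$ absolute.
\end{claim}
\begin{claim}\label{cl:hier}
There is a hierarchy for which $\sum_j\int_0^\infty b(f_j(t))^\alpha dt\lesssim\K$.
\end{claim}
\begin{claim}\label{cl:lower}
$\K\lesssim\J$.
\end{claim}

Fix the hierarchy of Claim \ref{cl:hier}. By Claim \ref{cl:type}, $\|\cdot\|_*$ is a norm on $\mathbf 1^\perp$. Let $0\neq g\in\mathbf 1^\perp$ and $b=b(g)$. Each term in the definition of $b$ is at most $b^\alpha$, so
\begin{equation}\label{eq:decay}
\xi_k(g)\le b\min\big\{(2^kb)^{\alpha/2-1},(2^kb)^{\alpha/\gamma-1}\big\}\le b\,2^{-\theta|k+\log_2b|},
\end{equation}
where $\theta=\min\{1-\alpha/2,\alpha/\gamma-1\}>0$. Summing over $k$ gives $\|g\|_*\lesssim b(g)$. Claim \ref{cl:lower}, Proposition \ref{prop:J}, Claim \ref{cl:type} for one vector, and Claim \ref{cl:hier} now give, in this order,
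\[
\K\lesssim\J\lesssim\Theta_\infty\lesssim\Theta_*\lesssim\K .
\]
Proposition \ref{prop:tail} and Claim \ref{cl:type} yield \eqref{eq:main}. Integration over $r$ gives the estimate of the mean.
\end{proof}

\begin{corollary}\label{cor:design}
Under Assumptions \ref{as:graph} and \ref{as:noise}, let $L^\star$ minimize $\J$ over a family $\mathcal L$ of Laplacians. Then
\[
\PP_{L^\star}(\|\oy\|_\infty>r)\lesssim\PP_L(\|\oy\|_\infty>r)\qquad\text{for all }L\in\mathcal L,\ r>0 .
\]
If $\mathcal L$ is convex, the minimization is a convex problem.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} and Proposition \ref{prop:J}.
\end{proof}

\subsection{The limit law}
When no agent is dominant, the unspecified constants in \eqref{eq:main} can be removed in the limit.

\begin{theorem}\label{thm:frechet}
Fix $\alpha$. Consider a sequence of networks that satisfy Assumptions \ref{as:graph} and \ref{as:noise}, with $\max_i\sigma_i^\alpha/\K\to0$. Then for every $r>0$,
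\[
\PP\big(\|\oy\|_\infty\le r(\kappa\Theta_\infty)^{1/\alpha}\big)\longrightarrow e^{-r^{-\alpha}} .
\]
The hypothesis holds whenever $n^{2-\alpha}\max_{i,j}R(i,j)/\K\to0$.
\end{theorem}
\begin{proof}
Replacing $L$ by $cL$ multiplies $\oy$ by $c^{-1/\alpha}$ in law and divides $\Theta_\infty,\K,\sigma_i^\alpha$ by $c$. We may therefore assume $\kappa\Theta_\infty=1$. Then $\K\asymp\Theta_*\asymp1$ for the hierarchy of Claim \ref{cl:hier}, and $\max_i\sigma_i\to0$. Let $Z$ be the largest value of $\|g\|_\infty$ over all shocks. By \eqref{eq:Pi}, $\PP(Z\le r)=e^{-r^{-\alpha}}$. We show that $\E|\|\oy\|_\infty-Z|\to0$. Fix $\delta,\eta\in(0,1)$.

\emph{Small shocks.} Let $A=\{\|g\|_\infty\le\delta\}$. Apply \eqref{eq:second} to the part of $A$ where $\|g\|_*\le\sqrt\delta$, and the triangle inequality to the rest. By \eqref{eq:Pi},
\[
\E\|y_A\|_\infty\lesssim\delta^{(2-\alpha)/4}+\delta\,\Pi(\|g\|_*>\sqrt\delta)\lesssim\delta^{(2-\alpha)/4}.
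\]

\emph{Large shocks.} The number of remaining shocks is Poisson with mean $\delta^{-\alpha}$. Given their number, they are independent and of the form
\[
g_a=\pm\zeta_aU_a,\qquad U_a=f_{j_a}(t_a)/\|f_{j_a}(t_a)\|_\infty .
\]
Here $(j_a,t_a)$ has density $\kappa\|f_j(t)\|_\infty^\alpha$, and $\zeta_a$ is independent of $(j_a,t_a)$ with mean $\alpha\delta/(\alpha-1)$. Put $b_a=b(f_{j_a}(t_a))/\|f_{j_a}(t_a)\|_\infty$. Then
\begin{equation}\label{eq:U}
\max_i\E|U_a(i)|^\alpha=\kappa\max_i\sigma_i^\alpha\to0,\qquad \E b_a^\alpha\lesssim1,
\end{equation}
the latter by Claim \ref{cl:hier}. In particular, the compensator $\int_{A^c}g\,d\Pi$ tends to zero in $\|\cdot\|_\infty$. It remains to study $X=\sum_ag_a$.

\emph{Reduction to boundedly many nodes.} There is a set $D_a$, determined by $(j_a,t_a)$ and of size at most $C(\alpha,\eta)$, such that
\begin{equation}\label{eq:control}
\sum_k\max_{u\in W_k\setminus D_a}|\Delta_uU_a|\le\eta b_a ,
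\end{equation}
where empty maxima are zero. Indeed, by \eqref{eq:decay}, the sum of $\xi_k(U_a)$ outside a set of $m=m(\alpha,\eta)$ levels is at most $\eta b_a/2$. In those $m$ levels, put $u$ in $D_a$ if $|\Delta_uU_a|>\eta b_a/(2m)$. Since $\xi_k(U_a)\le b_a$, each level contributes at most $(2m/\eta)^2$ nodes. Add to $D_a$ the root and the first node at which $|U_a|=1$.

Let $D=\bigcup_aD_a$. For $u\in W_k$, the value $X(u)$ is $\Delta_uX$ plus an average of values on $S_{k+1}$. Downward induction on $k$ and \eqref{eq:control} give
\[
0\le\|X\|_\infty-\max_D|X|\le\sum_k\max_{u\in W_k\setminus D}|\Delta_uX|\le\eta\sum_a\zeta_ab_a .
\]
The right side has mean $\lesssim\eta\delta^{1-\alpha}$. Also,
\[
\Big|\max_D|X|-\max_a\zeta_a\Big|\le\sum_{a\ne a'}\sum_{i\in D_a}\zeta_{a'}|U_{a'}(i)| .
\]
The set $D_a$ has bounded size and is independent of $g_{a'}$, so the mean of this sum tends to zero by \eqref{eq:U}. Finally, $|Z-\max_a\zeta_a|\le\delta$. Altogether,
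\[
\limsup\E\big|\|\oy\|_\infty-Z\big|\lesssim\delta^{(2-\alpha)/4}+\eta\delta^{1-\alpha}.
\]
Let $\eta\to0$ and then $\delta\to0$.

For the last assertion, $M_ne_i$ is the average over $v$ of $e_i-e_v$, which equals $\nu_{\{v\},i}$ for $v\ne i$. Proposition \ref{prop:elec} gives $\rho_{\{v\}}(i)\le R(i,v)$ and $\tau_{\{v\}}(i)\le nR(i,v)$. Convexity and Lemma \ref{lem:dipole} of the Appendix, with exponent $\alpha$, give $\sigma_i^\alpha\lesssim n^{2-\alpha}\max_vR(i,v)$.
\end{proof}

\subsection{Connection with the $\mathcal H_2$ norm}
The output has infinite variance. Nevertheless, the Gaussian performance measure $\sum_{k\ge2}\lambda_k^{-1}$ still describes one of its norms.

\begin{theorem}\label{thm:q}
Let Assumptions \ref{as:graph} and \ref{as:noise} hold, and let $2\le q<\infty$. Put $s=\alpha(1-1/q)$ and $H_s=\sum_j\int_0^\infty f_{jj}(t)^sdt$. With constants depending only on $\alpha$ and $q$,
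\[
\PP(\|\oy\|_q>r)\asymp\min\{1,H_sr^{-\alpha}\},\qquad r>0.
\]
In particular, $\big(\E\|\oy\|_{\alpha/(\alpha-1)}\big)^\alpha\asymp\sum_{k=2}^n\lambda_k^{-1}$.
\end{theorem}
\begin{proof}
By Khintchine's inequality, Proposition \ref{prop:tail} applies with both norms equal to $\|\cdot\|_q$ and $K=\sqrt q$. It suffices to show $\Theta_q\asymp H_s$. Let $q'=q/(q-1)$. H\"older's inequality and \eqref{eq:f} give $f_{jj}(2t)=\|f_j(t)\|_2^2\le2\|f_j(t)\|_q^{q'}$. Since $sq'=\alpha$, we obtain $H_s\lesssim\Theta_q$.

For the converse put $d_i=f_{ii}(2t)$. H\"older's inequality also gives $\|f_i(t)\|_p^p\le2d_i^{p-1}$ for $1\le p\le2$. Taking $p=q'$ and using \eqref{eq:f}, we get $|f_{ij}(2t)|\le2d_i^{1/q}\|f_j(t)\|_q$. Therefore
\[
\|f_j(2t)\|_q^q\le2^q\|f_j(t)\|_q^{q-\alpha}w_j(t),\qquad w_j(t)=\sum_id_i^{1-\alpha/q}|f_{ij}(2t)|^\alpha .
\]
Symmetry and $\|f_i(2t)\|_\alpha^\alpha\le\|f_i(t)\|_\alpha^\alpha\le2d_i^{\alpha-1}$ show that $\sum_jw_j(t)\le2\sum_id_i^s$. Raise the displayed inequality to the power $\alpha/q$, sum over $j$, integrate, and apply H\"older's inequality:
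\[
\tfrac12\Theta_q\le2^\alpha\Theta_q^{1-\alpha/q}H_s^{\alpha/q}.
\]
As $\Theta_q<\infty$, it follows that $\Theta_q\lesssim H_s$. For $q=\alpha/(\alpha-1)$ we have $s=1$ and $H_1=\sum_{k\ge2}\lambda_k^{-1}$.
\end{proof}

\section{Examples}

\begin{exmp}[Trees]\label{ex:tree}
Let the graph be a tree with weights $a_e$, and let $m_e$ be the number of nodes on the smaller side of link $e$. Then
\begin{equation}\label{eq:tree}
\K\asymp\sum_e m_e^{2-\alpha}/a_e .
\end{equation}
To see this, recall that $R(i,j)$ is the sum of $1/a_e$ along the path from $i$ to $j$. If $j$ is on the smaller side of $e$, at least $m_e$ of its $2m_e-1$ nearest other nodes lie across $e$. So $e$ contributes at least $m_e^2(2m_e)^{-\alpha}/a_e$ to $\K$. Conversely, list the nodes cyclically in depth-first order $v_1,\dots,v_n$. By rearrangement, $\K\le\sum_{i,k}k^{-\alpha}R(v_i,v_{i+k})$. Each side of $e$ is a cyclic interval, so $e$ separates at most $2\min\{k,m_e\}$ of the pairs $(v_i,v_{i+k})$. Summing over $k$ proves \eqref{eq:tree}.

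With unit weights, the expected largest deviation is of order $n^{3/\alpha-1}$ on the path and $n^{1/\alpha}$ on the complete binary tree.
\end{exmp}

\begin{exmp}[The two-dimensional torus]\label{ex:torus}
Proposition \ref{prop:elec} with $g=e_j$ gives $R_j(1)\ge1/l_{jj}$. Hence every network obeys
\[
\K\ge n^2/\operatorname{tr}L .
\]
On the square torus with $n$ nodes and unit weights, resistance grows at most logarithmically with distance \cite{lp}. Thus $R_j(k)\lesssim\log(1+k)$ and $\K\asymp n$. The torus is therefore within a constant factor of the best network of the same size and total weight, and Theorem \ref{thm:frechet} applies to it.

The cumulative scale does not detect this. By transitivity, $\|f_j(t)\|_1$ is the operator norm of $e^{-Lt}M_n$ for the $1$-norm, so it is at least $e^{-\lambda_2t}$. Hence $\Sigma_\alpha\gtrsim n^{2-\alpha}/\lambda_2\asymp n^{3-\alpha}$, which exceeds $\K$ by a factor of order $n^{2-\alpha}$.
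\end{exmp}

\begin{exmp}[The cost of Gaussian re-weighting]
Take a path with $\lceil N^{\alpha/2}\rceil$ links and attach $N$ leaves to each end. Then $n\asymp N$, and $m_e\asymp N$ on the path. Impose the budget $\sum_ea_e=1$. The Gaussian measure equals $n^{-1}\sum_em_e(n-m_e)/a_e$, and its unique minimizer has $a_e$ proportional to $\sqrt{m_e(n-m_e)}$ \cite{gbs}. By \eqref{eq:tree}, this design has
\[
\K\asymp\Big(\sum_em_e^{1/2}\Big)\Big(\sum_em_e^{3/2-\alpha}\Big)\asymp N^{(1+\alpha)/2}\cdot N .
\]
Weights proportional to $m_e^{1-\alpha/2}$ give $\K\asymp(\sum_em_e^{1-\alpha/2})^2\asymp N^2$. For all $r^\alpha\ge N^{(3+\alpha)/2}$, the risk of the $\mathcal H_2$-optimal design is thus larger by a factor of order $n^{(\alpha-1)/2}$.
\end{exmp}

\begin{exmp}[The endpoints]\label{ex:end}
Let $L=M_n$ and let the noise be symmetric. All resistances equal $2$, and $\oy$ is $M_n$ applied to a vector of independent stable variables of constant scale. For $\alpha=2$, the largest deviation is of order $\sqrt{\log n}$, while $\mathcal K_2^{1/2}\asymp\sqrt n$. For $\alpha=1$, it is of order $n$ in probability, while $\mathcal K_1\asymp n\log n$. So \eqref{eq:main} fails at both endpoints.
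\end{exmp}

\section{Discussion}
The relation $(\E\|\oy\|_\infty)^\alpha\asymp\Theta_\infty$ says that, under our assumptions, the largest deviation has the same order as the largest single shock present in the network. No undirected topology can make many small shocks add up to something of larger order. The results also qualify the observation in \cite{sm} that Gaussian designs are suboptimal. They are optimal up to a constant for the $\alpha/(\alpha-1)$-norm, and they can be polynomially far from optimal for the largest deviation.

We have not optimized the constants, and the hypothesis of Theorem \ref{thm:frechet} is only shown to be sufficient. The proofs use both $\alpha>1$ and the symmetry of $L$. Noise of infinite mean and directed networks are not covered.

\section*{Appendix}
We begin with an estimate for a single interpolation error.

\begin{lemma}\label{lem:dipole}
Let $u\notin S\ne\emptyset$, and write $\nu,\rho,\tau$ for $\nu_{S,u},\rho_S(u),\tau_S(u)$. For $1<\gamma<2$ and a constant $C'_\gamma$ depending only on $\gamma$,
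\[
\int_0^\infty\|e^{-Lt}\nu\|_2^2\,dt=\frac\rho2,\qquad
\int_0^\infty\|e^{-Lt}\nu\|_\gamma^\gamma\,dt\le C'_\gamma\,\rho^{\gamma-1}\tau^{2-\gamma}.
\]
\end{lemma}
\begin{proof}
Put $g=G_Se_u$, so that $\nu=Lg$. The first integral is $\frac12g^TLg=\frac12g^T\nu=\rho/2$, because $g$ vanishes on $S$. Since $\|e^{-Lt}\nu\|_1\le2$, two applications of H\"older's inequality give
\[
\int_0^\tau\|e^{-Lt}\nu\|_\gamma^\gamma\,dt\le2^{2-\gamma}\int_0^\tau\|e^{-Lt}\nu\|_2^{2(\gamma-1)}dt\le(2\tau)^{2-\gamma}(\rho/2)^{\gamma-1}.
\]
The entries of $g$ lie in $[0,\rho]$ and sum to $\tau$. Proposition \ref{prop:stein} therefore gives $\|e^{-Lt}\nu\|_\gamma^\gamma\le C_\gamma^\gamma t^{-\gamma}\rho^{\gamma-1}\tau$. Integrate this over $t>\tau$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:type}]
Let every $u\in W_k$ independently choose a parent in $S_{k+1}$ with law $h_{S_{k+1}}(u,\cdot)$. This produces a random tree $\mathcal T$ rooted at $o$. Let $[u,o)$ be the nodes on the path from $u$ to $o$, with $o$ excluded. This path meets each level at most once. Downward induction on the level shows that, for every $g$,
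\begin{equation}\label{eq:forest}
g(u)-g(o)=\E_{\mathcal T}\sum_{v\in[u,o)}\Delta_vg .
\end{equation}
Put $\Lambda=\sum_a\|g_a\|_*^2$, $Y=\sum_a\omega_ag_a$ and $Y_{\mathcal T}(u)=\sum_{v\in[u,o)}\Delta_vY$. Fix $\mathcal T$. Give the link from $v\in W_k$ to its parent the length
\[
\ell_v=2\sum_a\|g_a\|_*\frac{|\Delta_vg_a|^2}{\xi_k(g_a)},
\]
with $0/0=0$. The total length is $2\Lambda$.

Identify each link with its child endpoint $v$, and let $k(v)$ be the level of $v$. The path $P$ between two nodes $u,u'$ contains at most two links from each level, so $\sum_{v\in P}\xi_{k(v)}(g_a)\le2\|g_a\|_*$. By the Cauchy--Schwarz inequality,
\[
\E_\omega|Y_{\mathcal T}(u)-Y_{\mathcal T}(u')|^2\le\sum_a\Big(\sum_{v\in P}|\Delta_vg_a|\Big)^2\le\sum_{v\in P}\ell_v .
\]
A depth-first tour of $\mathcal T$ at unit speed takes time $4\Lambda$. If it first visits $u$ at time $t_u$, the last sum is at most $|t_u-t_{u'}|$. Proposition \ref{prop:gauss} compares $Y_{\mathcal T}$ with Brownian motion at the times $t_u$ and gives $\E_\omega\max_uY_{\mathcal T}(u)\le\sqrt{8\Lambda/\pi}$. Since $Y\perp\mathbf 1$, identity \eqref{eq:forest} implies
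\[
\E\|Y\|_\infty\le\E\max_{u,u'}\big(Y(u)-Y(u')\big)\le2\,\E_{\mathcal T}\E_\omega\max_uY_{\mathcal T}(u)\le2\sqrt{8\Lambda/\pi}.
\]
The second part of Proposition \ref{prop:gauss} completes the proof.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:hier}]
For $u\in W_k$, the number $\Delta_uf_j(t)$ is the $j$th entry of $e^{-Lt}\nu_{S_{k+1},u}$. We use Lemma \ref{lem:dipole} together with
\[
\xi_k(g)^\gamma\le\sum_{u\in W_k}|\Delta_ug|^\gamma,\qquad \rho^{\gamma-1}(2^{-k}\tau)^{2-\gamma}\le\rho+2^{-k}\tau .
\]
For every hierarchy, this gives
\begin{equation}\label{eq:cost}
\sum_j\int_0^\infty b(f_j(t))^\alpha dt\lesssim\sum_kQ_k,\qquad
Q_k=2^{k(2-\alpha)}\sum_{u\in W_k}\big(\rho_{S_{k+1}}(u)+2^{-k}\tau_{S_{k+1}}(u)\big).
\end{equation}
Choose the root to minimize $\sum_uR(u,o)$. Then
\begin{equation}\label{eq:root}
n^{1-\alpha}\sum_uR(u,o)\le n^{-\alpha}\sum_{u,v}R(u,v)\le\K .
\end{equation}
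Form $S_{k+1}$ from $S_k$ by keeping $o$ and keeping every other node independently with probability $1/2$. This is almost surely a hierarchy, and it suffices to show $\sum_k\E Q_k\lesssim\K$.

Fix $k$ and write $S=S_{k+1}$ and $p=2^{-k-1}$. Given $S$, a node outside $S$ lies in $W_k$ with probability $p/(1-p)\le2p$. So
\[
\E Q_k\lesssim p^{\alpha-1}\,\E\sum_{u\notin S}\big(\rho_S(u)+p\,\tau_S(u)\big).
\]
Let $N_S(u)$ be the expected number of distinct nodes that the walk from $u$ visits before it enters $S$. By the symmetry of $G_S$ and Proposition \ref{prop:elec},
\[
\sum_{u\notin S}\tau_S(u)\le2\sum_{\substack{u,v\notin S\\ \rho_S(v)\le\rho_S(u)}}G_S(u,v)\le2\sum_{u\notin S}\rho_S(u)N_S(u).
\]

Fix $u\ne o$. List the other nodes as $v_1,\dots,v_{n-1}$ by increasing resistance from $u$. Let $i_u$ be the index of $o$, and let $I$ be the first index with $v_I\in S$. Then $I\le i_u$, and
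\[
\PP(I=i)=p(1-p)^{i-1}\quad(i<i_u),\qquad \PP(I=i_u)=(1-p)^{i_u-1}.
\]
Condition on $u\notin S$ and $I=i$. Then $\rho_S(u)\le R_u(i)$. The nodes other than $u,v_1,\dots,v_{i-1}$ belong to $S$ independently, each with probability at least $p$. The walk is independent of $S$, so the conditional mean of $N_S(u)$ is at most $i+1/p$. With $\chi(x)=(1+x)e^{-x}$, we obtain
\[
\E Q_k\lesssim\sum_{u\ne o}\Big[\sum_{i=1}^{n-1}p^\alpha\chi(pi)R_u(i)+p^{\alpha-1}\chi(pi_u)R(u,o)\Big].
\]
For $s\in\{\alpha,\alpha-1\}$, the sum of $p^s\chi(pi)$ over dyadic $p$ is $\lesssim i^{-s}$. Therefore
\[
\sum_k\E Q_k\lesssim\K+\sum_{u\ne o}i_u^{1-\alpha}R(u,o).
\]
Finally, $i_u^{1-\alpha}\le n^{1-\alpha}+\sum_{i=i_u}^{n-1}i^{-\alpha}$, and $R(u,o)\le R_u(i)$ for $i\ge i_u$. By \eqref{eq:root}, the last sum in the display is at most $2\K$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:lower}]
\emph{Step 1: test functions.} For $s>0$, consider functions $\psi:\V\to[0,1]$ with $\psi(j)=1$, $\D(\psi)\le1/s$, and support of size at most $n/2$. Let $v_j(s)$ be the least size of such a support, and $v_j(s)=\infty$ if there is none. For such $\psi$, the Cauchy--Schwarz inequality gives
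\[
\tfrac14\le(e_j^TM_n\psi)^2\le\varphi_j(T)\big(\|\psi\|_2^2+T\D(\psi)\big).
\]
Thus $T\ge sv_j(s)$ implies $s\le8T\varphi_j(T)$, and so
\[
(8\varphi_j(T))^\alpha\ge T^{-\alpha}\int_0^\infty\alpha s^{\alpha-1}\mathbf 1_{\{T\ge sv_j(s)\}}\,ds .
\]
Integrating over $T$ and summing over $j$, we get
\begin{equation}\label{eq:v}
\sum_j\int_0^\infty v_j(s)^{1-\alpha}ds\lesssim\J .
\end{equation}

\emph{Step 2: separated clusters.} For real $m,r>0$, call a node $a$ \emph{$(m,r)$-heavy} if $|B(a,r/64)|>m$. Let $N(m,r)$ be the largest size of a set of such nodes with pairwise resistances greater than $r$. We show that
\begin{equation}\label{eq:pack}
(N(m,r)-1)_+\,m^{1-\alpha/2}\lesssim\sum_{k\ge0}8^{-k}\sum_j\max\{m,v_j(4^{-k-4}r)\}^{-\alpha/2}.
\end{equation}
Let $S$ be such a set, of size $N=N(m,r)\ge2$, and put $\phi_a=h_S(\cdot,a)$ for $a\in S$. Proposition \ref{prop:elec} gives $\sum_a\D(\phi_a)\le2(N-1)/r$. The $\phi_a$ sum to one, so the sets $\{\phi_a>1/2\}$ are disjoint, and at most one of them has more than $n/2$ nodes. Consequently, at least $(N-1)/2$ nodes $a\in S$ satisfy both $\D(\phi_a)\le4/r$ and $|\{\phi_a>1/2\}|\le n/2$.

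Fix such an $a$. Let $\theta_k=\frac12+2^{-k-2}$ and $Z_k=\{\phi_a\ge\theta_k\}$. On $B(a,r/64)$ we have $|1-\phi_a|^2\le1/16$, so $|Z_0|>m$. Put $A=8^{1/(1-\alpha/2)}$ and choose $k\ge0$ to maximize $A^{-k}|Z_k|$. Then
\[
|Z_{k+1}|\le A|Z_k|,\qquad |Z_k|\ge A^km .
\]
The function $\min\{1,2^{k+3}(\phi_a-\theta_{k+1})_+\}$ equals one on $Z_k$, vanishes outside $Z_{k+1}$, and has energy at most $4^{k+4}/r$. Hence $v_j(4^{-k-4}r)\le|Z_{k+1}|$ for $j\in Z_k$, and
\[
8^{-k}\sum_{j\in Z_k}\max\{m,v_j(4^{-k-4}r)\}^{-\alpha/2}\ge8^{-k}A^{-\alpha/2}|Z_k|^{1-\alpha/2}\ge A^{-\alpha/2}m^{1-\alpha/2}.
\]
The sets $Z_k$ selected for different $a$ are disjoint. Summing over $a$ proves \eqref{eq:pack}.

Multiply \eqref{eq:pack} by $m^{-\alpha/2}$ and integrate over $m$ and $r$. Since $1<\alpha<2$, we have $\int_0^\infty m^{-\alpha/2}\max\{m,v\}^{-\alpha/2}dm\asymp v^{1-\alpha}$. Together with \eqref{eq:v}, this gives
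\begin{equation}\label{eq:P}
\mathcal P:=\int_0^\infty\!\!\int_0^\infty(N(m,r)-1)_+\,m^{1-\alpha}\,dm\,dr\lesssim\sum_{k\ge0}8^{-k}4^k\J\lesssim\J .
\end{equation}

\emph{Step 3: small balls.} Let $U(m,r)$ be the number of nodes $j$ with $|B(j,r)|\le m$, and put
\[
\mathcal U=\int_0^\infty\!\!\int_0^{3n/4}U(m,r)\,m^{-\alpha}\,dm\,dr .
\]
This is finite, because $U$ vanishes for $m<1$ and, on this range of $m$, for $r\ge\max R$. For $m\le3n/4$ and $0<\delta<1$, we claim that
\begin{equation}\label{eq:absorb}
U(m,r)\le4U(\delta m,r/64)+2m\,(N(\delta m,r)-1)_+ .
\end{equation}
Exactly $U(\delta m,r/64)$ nodes are not $(\delta m,r)$-heavy. Let $F$ be the set of $(\delta m,r)$-heavy nodes $j$ with $|B(j,r)|\le m$, and let $N=N(\delta m,r)$. Take a maximal subset of $F$ with pairwise resistances greater than $r$. The balls of radius $r$ around its nodes cover $F$, so $|F|\le mN$. If $N\ge2$, then $|F|\le2m(N-1)$. If $N\le1$ and $a\in F$, then all heavy nodes lie in $B(a,r)$, and therefore $U(\delta m,r/64)\ge n-m\ge m/3\ge|F|/3$. This proves \eqref{eq:absorb}.

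Integration of \eqref{eq:absorb} gives $\mathcal U\le256\,\delta^{\alpha-1}\mathcal U+2\delta^{\alpha-2}\mathcal P$. Choose $\delta$ with $256\,\delta^{\alpha-1}=1/2$. By \eqref{eq:P}, $\mathcal U\lesssim\J$.

\emph{Step 4: ranks.} The inequality $R_j(k)>r$ is equivalent to $|B(j,r)|\le k$. Hence $\sum_jR_j(k)=\int_0^\infty U(k,r)\,dr$. For $k\le n/4$,
\[
k^{-\alpha}U(k,r)\le2^\alpha\int_k^{k+1}U(m,r)\,m^{-\alpha}dm ,
\]
so these ranks contribute $\lesssim\mathcal U$ to $\K$. The other ranks contribute at most $(4/n)^\alpha\sum_{i,j}R(i,j)$. If $R(i,j)>r$, the balls $B(i,r/2)$ and $B(j,r/2)$ are disjoint, and one of them has at most $n/2$ nodes. There are thus at most $2nU(n/2,r/2)$ such ordered pairs, and
\[
n^{-\alpha}\sum_{i,j}R(i,j)\le4n^{1-\alpha}\int_0^\infty U(n/2,r)\,dr\lesssim\mathcal U ,
\]
where the last step uses the range $n/2\le m\le3n/4$. We conclude that $\K\lesssim\mathcal U\lesssim\J$.
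\end{proof}

\end{document}
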